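# Template shape estimation: a noise threshold that erases band-limited templates at high resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fréchet mean in shape space as an estimator of a template observed in unknown poses under white Gaussian noise of level $\sigma$. We treat rotations of spherical images, continuous translations of periodic images in dimension at least two, and linear actions of compact connected Lie groups that satisfy a spectral assumption. The resolution $n$ is large, and $0<\eta<1$ is fixed. Suppose that the template has frequencies at most $n^{1-\eta}$, and that its squared distance to its group average is at most $(1-\eta)\sigma^2/(2\log n)$. We prove that its population Fréchet means are *exactly* those of that average. For templates of fixed bandwidth, we show that this erasure is a phase transition at $\sigma_c^2\sim2\lambda\log n$, where $\lambda$ is the peak of the power spectrum. Near the transition, the estimate soft-thresholds the power spectrum. Erased templates with the same average cannot be told apart from their population means, so no bootstrap correction of these means recovers them.

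## Introduction

Many experiments record noisy copies of one object in unknown poses. Neuroscientists map cortical measurements onto a sphere whose orientation is arbitrary. Structural biologists extract rotated copies of a molecule from a tomogram. Microscopists collect shifted images of a specimen. The usual summary of such data is obtained by registering and averaging them. It is a Fréchet mean in the space of shapes, and it is used as an estimate of the *template*.

This estimate is biased. Miolane, Holmes and Pennec [13] traced the bias to the curvature of the template's orbit, and proposed to remove it by simulation. Their proposal rests on a premise: registration distorts the template, but different templates are distorted into different means.

Is this premise true? This paper shows that it fails for high-resolution images. Above a finite noise level, a band-limited template leaves no trace in the Fréchet mean beyond its group average, even with infinitely many observations.

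### Related work

**Bias at low noise.** Lele [12] showed that the Procrustes estimator of form is inconsistent. Kent and Mardia [9] showed that planar shape is estimated consistently under isotropic noise. For curves and images, inconsistency was exhibited in [2, 4] and proved in general Hilbert spaces in [5]. At a principal shape, [13] gives the leading term $-\sigma^2H/2$ of the bias, where $H$ is the mean curvature vector of the orbit.

**Bias at high noise.** Devilliers, Pennec and Allassonnière [6] proved that the size of the bias is asymptotically linear in $\sigma$. A large bias may still be invertible, and their bounds do not decide this. The possibility that the estimate tends to pure noise is raised in [13], following the experiments of [2].

**Registration of pure noise.** Balanov, Huleihel and Bendory [3] analyze one pass of registering noise to a prescribed reference, using extreme value theory in high dimension. Yin and Ling [19] treat Procrustes problems. Here no reference is prescribed, so all candidate means must be compared at once.

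**Collapse of mixture models.** The centers of a Gaussian mixture merge when it is fitted with too large a variance [16]. Serov, Balanov and Bendory [17] show that the merged configuration is locally stable once the excess variance passes the top eigenvalue of the covariance of the true centers. Registration corresponds to zero fitted variance, where this mechanism is absent. Our threshold nevertheless has the same form.

**Gaussian inequalities.** We use the correlation inequality of Nakamura and Tsuji [15]. We apply it through an exponential tilt that Mulgund [14] introduced for half-spaces.

### Contributions and outline

**Contributions.** All our results hold at large resolution, under white Gaussian noise and Assumption A below. First, we prove that weak band-limited templates are erased exactly. Second, for fixed bandwidth, we compute the power spectrum of the estimate near the transition and locate the critical noise level. Third, we deduce that the bias cannot be corrected from the mean alone. This disproves, in the generality stated there, the injectivity on which [13, §3.1] bases the convergence of the iterative bootstrap.

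**Outline.** Section 1 sets up the model. Section 2 states the erasure theorems. Section 3 draws the consequences for bias correction. The proofs are in the appendices.

## 1. Geometrization of template estimation at high resolution

### 1.1. Two running examples

In the *sphere example*, an object is a real combination of spherical harmonics of degree less than $n$. The group $SO(3)$ acts by rotation. A fixed number of concentric spheres may be used to represent a volume.

In the *torus example*, an object is a real trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with frequencies $|k|\le n$. The torus acts by translation. Both spaces carry the $L^2$ inner product.

### 1.2. Frequencies and power spectrum of a shape

Let $G$ be a compact connected Lie group of dimension $p\ge1$ with a bi-invariant metric. We write $|g|$ for the distance to the identity and $dg$ for the Haar probability measure. For each $n$, the group acts orthogonally on a finite-dimensional Euclidean space $M=M_n$. The shape space is $Q=M/G$.

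An orthonormal basis of the Lie algebra acts by skew operators $A_1,\dots,A_p$. The *frequencies* are the square roots of the eigenvalues of $\Delta=-\sum A_i^2$. Let $M_{\le m}$ be the subspace of frequencies at most $m$, and let $P_m$ be the projection onto it.

The *average* and the *power spectrum* of $Y\in M$ are
$$\bar Y=\int_G gY\,dg,\qquad C_Y=\int_G (gY-\bar Y)\otimes(gY-\bar Y)\,dg .$$
In the examples, $\bar Y$ is a blank image. On the torus, the nonzero eigenvalues of $C_Y$ are the squared moduli of the nonconstant Fourier coefficients. On a single sphere they are $\|Y_l\|^2/(2l+1)$, where $Y_l$ is the component of degree $l\ge1$.

**Assumption A.** There are constants $c_0,C_0,\alpha>0$ such that the following holds for large $n$. All frequencies of $M$ are at most $n$. There is an invariant subspace $U$, of dimension $D\ge n^\alpha$ and with frequencies at least $n/2$, such that
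$$\Big|\frac{\operatorname{tr}_U(A_i^{T}A_j)}{Dn^2}-\frac{\delta_{ij}}p\Big|\le C_0n^{-\alpha},\qquad |\chi(g)|\le(1+c_0n^2|g|^2)^{-\alpha}+C_0n^{-\alpha},$$
where $\chi(g)=\operatorname{tr}_U(g)/D$.

Thus the finest details are isotropic, and they decorrelate under motions larger than $1/n$. Appendix A verifies this for both examples.

### 1.3. Generative model and estimator

We observe
$$X_i=g_iY+\sigma\varepsilon_i,\qquad i=1,\dots,N,$$
where the $\varepsilon_i$ are independent standard Gaussian vectors of $M$, independent of the poses $g_i$. The estimate $\hat Y_N$ is a global minimizer of $\mu\mapsto\sum_i\min_g\|g\mu-X_i\|^2$.

The poses do not affect the law of the shapes $[X_i]$. The population Fréchet means are therefore the maximizers of
$$\Phi_Y(\mu)=\mathbb E\max_{g\in G}\langle g\mu,Y+\sigma\varepsilon\rangle-\tfrac12\|\mu\|^2 .$$
They form a nonempty compact invariant set, denoted $\mathrm{Fr}_\sigma(Y)$. We do not assume that it is a single orbit.

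We say that $Y\in M_{\le m}$ is **erased** if $\mathrm{Fr}_\sigma(Y)=\mathrm{Fr}_\sigma(\bar Y)$ and $P_m\mu=\bar Y$ for every $\mu$ in this set.

## 2. Quantification of the erasure

### 2.1. Erasure of the template on the examples

We begin with a heuristic, taking $\bar Y=0$. The vector $-H$ of [13] is the gradient of the logarithm of the orbit's volume, so the estimator favors large orbits. At a given norm, the largest orbits are those of fine textures. At high noise the estimate is such a texture, with squared norm close to $2p\sigma^2\log n$.

Now move some of its energy into a low-frequency component $a$. The orbit shrinks, which lowers $\Phi_Y$ by about $\|a\|^2/(4\log n)$. The component also correlates with the template, which raises $\Phi_Y$ by about $\langle a,C_Ya\rangle/(2\sigma^2)$.

Both effects are quadratic in $a$. If the whole power spectrum lies below $\sigma^2/(2\log n)$, the best choice should be exactly $a=0$. Registration then never looks at the frequencies that carry the template.

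### 2.2. Erasure of the template in the general case

**Theorem 1 (exact erasure).** *Let Assumption A hold and fix $0<\eta<1$. There is $n_0$ such that, for all $n\ge n_0$ and $\sigma>0$, every $Y\in M_{\le m}$ with $m=n^{1-\eta}$ and*
$$\|Y-\bar Y\|^2\le(1-\eta)\frac{\sigma^2}{2\log n}$$
*is erased.*

The proof is in Appendix C. On the sphere, a ball of templates of dimension about $n^{2-2\eta}$ thus shares a single set of Fréchet means. The proof also shows that these means satisfy $\|\mu-\bar Y\|^2\sim2p\sigma^2\log n$, and that their orbits have asymptotically the largest volume possible at that norm.

In the next two theorems, $m$ is fixed and the $G$-space $M_{\le m}$ does not depend on $n$ for large $n$, as in the examples. We write $(\cdot)_+$ for the positive part of a symmetric operator.

**Theorem 2 (soft thresholding).** *Let Assumption A hold, and fix $m$ as above and $K>0$. As $n\to\infty$,*
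$$C_{P_m\mu}=\Big(C_Y-\frac{\sigma^2}{2\log n}I\Big)_++o\Big(\frac{\sigma^2}{\log n}\Big),$$
*uniformly over $\sigma>0$, over $Y\in M_{\le m}$ with $\|Y-\bar Y\|^2\le K\sigma^2/\log n$, and over $\mu\in\mathrm{Fr}_\sigma(Y)$.*

**Theorem 3 (critical noise level).** *Let Assumption A hold, and fix $m$ as above and $Y\in M_{\le m}$ with $Y\ne\bar Y$. For every large $n$ there is $\sigma_c\in(0,\infty)$ such that:*

- *if $\sigma>\sigma_c$, then $Y$ is erased;*
- *if $\sigma<\sigma_c$, then $\mathrm{Fr}_\sigma(Y)$ and $\mathrm{Fr}_\sigma(\bar Y)$ are disjoint.*

*Moreover,*
$$\sigma_c^2=(2+o(1))\,\lambda_{\max}(C_Y)\log n .$$

The proofs are in Appendices D and E. The constant $2$ depends neither on the group nor on its dimension.

### 2.3. Limitations and extensions

**Beyond band-limited templates.** Exact erasure uses the absence of signal at the highest frequencies. Add to a template of Theorem 1 a tail orthogonal to $M_{\le m}$, of norm at most $\sigma n^{-c}$. This changes $\Phi_Y(\mu)$ by at most $\sigma n^{-c}\|\mu\|$. Inequality (C.1) then still gives $\|P_m\mu-\bar Y\|=O(\sigma(\log n)^{-j})$ for every $j$.

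**Beyond Assumption A.** We do not treat the circle, finite groups or groups of diffeomorphisms.

**Beyond the asymptotic regime.** The threshold lies at a low signal-to-noise ratio, and we give no numerical value for $n_0$. The theorems concern global Fréchet means, as do those of [13]. An iterative registration may stop at a local one.

## 3. Obstruction to the correction of the bias

**Theorem 4.** *Fix $n$, $m$ and $\sigma$. Let $Y,Y'\in M_{\le m}$ be erased templates with $\bar Y=\bar Y'$ and $[Y]\neq[Y']$.*

1. *No map $Q\to Q$ sends the population means of $Y$ to $[Y]$ and those of $Y'$ to $[Y']$.*
2. *As $N\to\infty$, the shape $[\hat Y_N]$ converges in distribution, and its limit law is the same under $Y$ and $Y'$. Hence no fixed continuous function of $[\hat Y_N]$ is consistent for both templates.*

The proof is in Appendix F.

The iterative and nested bootstraps of [13] use the data only through the estimated template. With infinitely many observations, every run of either procedure for an erased $Y$ is also a valid run for the blank template $\bar Y$. They cannot recover both.

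The information is still in the data. The law of $[X_1]$ determines the Gaussian convolution of the uniform measure on the orbit of $Y$, and hence determines $[Y]$. It is lost when the registered data are reduced to their mean.

## Conclusion

For the actions considered here, at high resolution and under white Gaussian noise, the bias of a template of fixed bandwidth changes in nature at a definite noise level. Near that level, the estimator subtracts $\sigma^2/(2\log n)$ from the power spectrum. Above it, the estimator returns what it would return on blank images. A correction in this regime must use more than the mean, for instance the likelihood as in [2].

## Appendix A. Notation and the two examples

### A.1. Reductions and notation

By scaling we take $\sigma=1$. The functional $\Phi_Y$ splits between the invariant vectors and their orthogonal complement, and the invariant part of every mean is $\bar Y$. We therefore assume that $M$ has no nonzero invariant vector. Then $\bar Y=0$, and every function $g\mapsto\langle gv,x\rangle$ has integral zero.

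Throughout, $n$ is large. Constants $c,C>0$ may change from line to line. They depend only on $G$, Assumption A and the parameters fixed in each statement.

The operators $B_i=A_i/n$ are skew, have norm at most one, and commute up to $O(1/n)$. Put
$$\Lambda(v)=\big(\langle B_iv,B_jv\rangle\big)_{ij},\qquad \xi_v(g)=\langle gv,\varepsilon\rangle,\qquad \rho(g)=\min(1,n|g|).$$
The volume of a free orbit is proportional to $\sqrt{\det\Lambda(v)}$. For unit $v$ we have $\operatorname{tr}\Lambda(v)\le1$, so $\det\Lambda(v)\le p^{-p}$.

Since $\|gv-v\|\le n|g|$ for unit $v$, the Dudley and Borell inequalities [1] give
$$\mathbb P\big(\|\xi_v\|_\infty>C\sqrt{\log n}+x\big)\le2e^{-x^2/2}.\tag{A.1}$$
We also have $\operatorname{Lip}(\xi_v)\le\sum_i\|\xi_{A_iv}\|_\infty$.

Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. Set
$$\kappa=\operatorname{vol}(G)\,n^p(2\pi)^{-p/2},\qquad L(t)=\kappa\,p^{-p/2}\,\mathrm{He}_{p-1}(t)\varphi(t).$$
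Then $-L'=\kappa p^{-p/2}\mathrm{He}_p\varphi$. Let $u$ be the largest solution of $L(u)=1$, and put
$$\theta=p/u^2,\qquad b=(\log u)^2 .$$
We have $u^2\sim2p\log n$ and $\theta\sim1/(2\log n)$. The symbol $O(u^{-\infty})$ means $O(u^{-j})$ for every $j$. It covers both $n^{-c}$ and $e^{-cb}$.

### A.2. Verification of Assumption A, with $\alpha=1/4$

*Sphere.* Let $|g|$ be the rotation angle, and let $U$ be one copy of the harmonics of degree $n-1$. Then $D=2n-1$. By invariance, $\operatorname{tr}_U(A_i^TA_j)=Dn(n-1)\delta_{ij}/3$. With $x=D|g|/2$,
$$\chi(g)=\frac{\sin x}{D\sin(|g|/2)}=\frac{\sin x}{x}+O(1/n),$$
and $|\sin x/x|\le(1+cx^2)^{-1/4}$.

*Torus.* Let $U$ have the frequencies $n-\sqrt n\le|k|\le n$, so that $D\asymp n^{d-1/2}$. The trace condition follows from the symmetry of this shell under signed permutations.

For $|g|\ge n^{-1/4}$, sum $e^{ik\cdot g}$ along the axis of the largest coordinate of $g$. Each line meets the shell in at most two intervals. Hence $|\chi(g)|\le Cn^{d-1}/(D|g|)\le Cn^{-1/4}$.

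For $|g|\le n^{-1/4}$, replacing lattice points by unit cubes shows that $\chi(g)$ is the average of $e^{ik\cdot g}$ over the continuous shell, up to $O(n^{-1/4})$. The average over the sphere of radius $R$ is a function $j(R|g|)$. It satisfies $j(t)=1-t^2/(2d)+O(t^4)$, $|j(t)|<1$ for $t>0$, and $j(t)=O(t^{-1/2})$. Hence $|j(t)|\le(1+ct^2)^{-1/4}$.

## Appendix B. Preliminaries

### B.1. A texture with a large orbit

**Lemma B.1.** *There is a unit vector $v_*\in U$ with $\Lambda(v_*)=I/p+O(n^{-c})$ such that $r(g)=\langle gv_*,v_*\rangle$ equals $\chi(g)+O(n^{-c})$ uniformly. Moreover $1-r\ge c\rho^2$ and $1-\chi\ge c\rho^2$, and $|r(g)|\le1-c$ for $|g|\ge1/n$.*

*Proof.* Choose $v$ uniformly on the unit sphere of $U$. The functions $\langle gv,v\rangle$ and $\Lambda(v)_{ij}$ are $2$-Lipschitz in $v$, and their means are the normalized traces in Assumption A. Concentration on the sphere and a union bound over an $n^{-2}$-net of $G$ give a vector with all deviations $O(\sqrt{\log n/D}+1/n)$.

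For $|g|\ge1/n$, the remaining claims follow from the bound on $\chi$. For $g=\exp A$ with $|A|=|g|\le1/n$, the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ gives $1-\langle gv,v\rangle\ge\|Av\|^2/3$ for unit $v$. Apply this to $v_*$ and to an orthonormal basis of $U$. ∎

### B.2. Fréchet means stay away from singular shapes

The next lemma is a quantitative relative of Huckemann's manifold stability theorem [8].

**Lemma B.2.** *If $Y\perp U$ and $\mu\in\mathrm{Fr}_1(Y)$, then $\|g\mu-\mu\|\ge c\rho(g)$ for all $g$.*

*Proof.* Let $Z$ be a measurable registration of $X=Y+\varepsilon$ to $\mu$. We have $\Phi_Y(\mu')\ge\langle\mu',\mathbb EZ\rangle-\|\mu'\|^2/2$, with equality at $\mu'=\mu$. Hence $\mu=\mathbb EZ$ and $\Phi_Y(\mu)=\|\mu\|^2/2$.

For any $x\in M$,
$$\max_k\langle k(\mu+x),Z\rangle+\max_k\langle k(\mu-x),Z\rangle\ge\langle\mu+g\mu,Z\rangle+|\langle x-gx,Z\rangle| .$$
Taking expectations and using $\Phi_Y(\mu\pm x)\le\Phi_Y(\mu)$ gives
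$$\mathbb E|\langle x-gx,Z\rangle|\le\|x\|^2+\tfrac12\|g\mu-\mu\|^2.\tag{B.1}$$

Let $T=(I-g^{-1})P_U$, where $P_U$ projects onto $U$. Then $\|T\|_{\rm op}\le2\rho(g)$ and $\|T\|_{\rm HS}^2=2D(1-\chi(g))\ge cD\rho(g)^2$. Gaussian concentration on an $n^{-2}$-net yields
$$\mathbb E\|TZ\|\ge\mathbb E\min_k\|Tk\varepsilon\|\ge\|T\|_{\rm HS}-C\|T\|_{\rm op}\big(\sqrt{\log n}+\sqrt D/n\big)\ge c\rho(g)\sqrt D .$$
Average (B.1) over a centered Gaussian $x\in U$ with covariance $\lambda^2I/D$. We get $c\lambda\rho(g)\le\lambda^2+\frac12\|g\mu-\mu\|^2$. Take $\lambda=c\rho(g)/2$. ∎

### B.3. A product bound for large convex sets

Let $\gamma$ be a standard Gaussian measure. We use the following result of Nakamura and Tsuji [15, Theorem 2.4 and Lemma 2.6, combined as in §2.2]. If finitely many bounded log-concave functions $\phi_i\ge0$ have positive integrals and satisfy $\int x\phi_i\,d\gamma=0$, then
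$$\int\prod_i\phi_i\,d\gamma\ge\prod_i\int\phi_i\,d\gamma.\tag{B.2}$$

**Lemma B.3.** *There are absolute constants $q_0,C>0$ with the following property. If finitely many closed convex sets satisfy $q_i:=\gamma(K_i^c)\le q\le q_0$, then*
$$\gamma\Big(\bigcap K_i\Big)\ge\exp\Big(-(1+C\sqrt q)\sum q_i\Big).$$

*Proof.* We adapt the tilting argument of [14]. By approximation, assume that the $K_i$ are compact. Each contains $0$ in its interior, since its measure exceeds $1/2$. For $z$ interior to $K_i$, set
$$\Psi_i(z)=\min_a\log\int\mathbf 1_{K_i}(z+x)e^{\langle a,x\rangle}d\gamma(x).$$
The minimized function is strictly convex and coercive. Its minimizer $a_i(z)$ is smooth and makes the integrand centered. Differentiating after the substitution $y=z+x$ gives $\nabla\Psi_i=-a_i$.

We have $\Psi_i\le0$. Taking $a$ to be a large outer normal shows that $\Psi_i\to-\infty$ at $\partial K_i$. Thus $\sum\Psi_i(z)-\|z\|^2/2$ has an interior maximizer $z$ in $\bigcap K_i$, and there $\sum a_i=-z$. Apply (B.2) to the centered integrands at this point. Its left side equals $e^{\|z\|^2/2}\gamma(\bigcap K_i)$. Hence
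$$\log\gamma\Big(\bigcap K_i\Big)\ge\sum\Psi_i(z)-\tfrac12\|z\|^2\ge\sum\Psi_i(0).$$

Hölder's inequality on $K_i^c$ gives $\|\int_{K_i}x\,d\gamma\|\le Cq_i^{3/4}$. For small $q_0$, it also gives $\int_{K_i}\langle a,x\rangle_+^2d\gamma\ge\|a\|^2/4$. Since $e^t\ge1+t+t_+^2/2$,
$$\int_{K_i}e^{\langle a,x\rangle}d\gamma\ge1-q_i-Cq_i^{3/4}\|a\|+\tfrac18\|a\|^2\ge1-q_i-Cq_i^{3/2}.$$
So $\Psi_i(0)\ge-(1+C\sqrt q)q_i$. ∎

### B.4. Counting critical registrations

Let $v$ be a unit vector with $\Lambda=\Lambda(v)$ invertible. A point $g$ is critical for $\xi_v$ exactly when $z=g^{-1}\varepsilon$ is orthogonal to all the $A_iv$. Write such a vector as $z=tv+z'$ with $z'\perp v$, and put
$$H(t,z')=-\big(\langle B_iB_jv,z\rangle\big)_{ij}=t\Lambda+S(z').$$
This matrix is symmetric, because commutators lie in the Lie algebra. It is positive semidefinite at a maximum.

The map $(g,z)\mapsto gz$ has Jacobian $n^p|\det H|/\sqrt{\det\Lambda}$. The area formula therefore gives the Kac–Rice identity
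$$\mathbb E\sum_{g\text{ critical}}\psi(g,g^{-1}\varepsilon)=\frac{\kappa}{\sqrt{\det\Lambda}}\int_G\int_{\mathbb R}\mathbb E\big[|\det H(t,z')|\,\psi(g,tv+z')\big]\varphi(t)\,dt\,dg\tag{B.3}$$
for measurable $\psi\ge0$. On the right, $z'$ is a standard Gaussian vector orthogonal to $v$ and the $A_iv$. The identity holds in any invariant subspace containing $v$.

**Lemma B.4.** *Let $w\in[e^{-p},1]$ and $0<\det\Lambda\le w^2p^{-p}$. For $t\ge u/2$,*
$$\frac{\mathbb E|\det H(t,z')|}{\sqrt{\det\Lambda}}\le(1+O(n^{-c}))\,w\,p^{-p/2}\,\mathrm{He}_p(t).$$
*For $v=v_*$ and $w=1$ this is an equality.*

*Proof.* In an eigenbasis of $\Lambda$, the variance of $S_{ij}$ is at most $\|B_jv\|^2=\Lambda_{jj}$. The entries of $S\Lambda^{-1/2}$ thus have variance at most one, and the left side is at most $t^p\sqrt{\det\Lambda}+Ct^{p-1}$. This suffices when $\sqrt{\det\Lambda}\le\frac12e^{-p}p^{-p/2}$.

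Otherwise $\Lambda\ge cI$, and removing the absolute value costs $O(t^pe^{-ct^2})$. We then follow the classical computation of [1, §11.6]. The $B_i$ are skew and commute up to $O(1/n)$. Therefore $\langle B_iB_jv,B_kv\rangle=O(1/n)$, and
$$\mathbb E\,S_{ij}S_{kl}=T_{ijkl}-\Lambda_{ij}\Lambda_{kl}+O(1/n)$$
with $T$ bounded and totally symmetric. Expand $\mathbb E\det H$ by Wick's formula. A term containing a factor $T$ cancels with the term in which the two columns of that factor are exchanged. The remaining terms sum to $\mathrm{He}_p(t)\det\Lambda+O(t^p/n)$. ∎

By (B.3), the expected number of critical points with value above $t\ge u/2$, in a set of Haar measure $x$, is at most $(1+O(n^{-c}))\,xwL(t)$.

### B.5. Comparison with a Poisson model

Call $f:G\to\mathbb R$ *admissible* if
$$\int f=0,\qquad \|f\|_\infty\le\log u,\qquad \operatorname{Lip}(f)\le n^{1-\eta/2}.$$
When no $\eta$ is specified, take $\eta=1/2$. For $|s-u|\le1$, define
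$$\ell(y)=L(u+y/s),\qquad I_f(y)=\int_G\ell(y-f(g))\,dg,$$
$$\Pi(s,w,f)=su-b+\int_{-b}^b\big(1-e^{-wI_f(y)}\big)dy .$$
We have $\ell(0)=1$. With $t=u+y/s$,
$$\omega(y):=-\frac{\ell'(y)}{\ell(y)}=\frac{\mathrm{He}_p(t)}{s\,\mathrm{He}_{p-1}(t)}=\frac1s\Big(t-\frac{p-1}t+O(t^{-3})\Big).\tag{B.4}$$
The function $\omega$ increases on $[-2b,\infty)$ and equals $1+o(1)$ on $[-2b,2b]$.

**Proposition B.5.** *Let $f$ be admissible, $|s-u|\le1$ and $w\in[e^{-p},1]$. For every unit $v$ with $\det\Lambda(v)\le w^2p^{-p}$,*
$$\mathbb E\max_G(s\xi_v+f)\le\Pi(s,w,f)+O(u^{-\infty}).$$
*For $v=v_*$ and $w=1$ this is an equality. The errors are uniform.*

*Proof.* By continuity we may assume $\det\Lambda(v)>0$. Put $Z=\max(s\xi_v+f)$ and let $|y|\le b$.

*Cells.* Fix a small $\beta\in(0,\eta/4]$, and then a much smaller $\zeta>0$. Cut each simplex of a fixed smooth triangulation of $G$ along a cubic grid of mesh $n^{\beta-1}$. This gives $O(n^{p(1-\beta)})$ closed cells $\Omega_i$ of diameter at most $C_1n^{\beta-1}$. Each boundary has an $n^{-1-\zeta}$-net with $O(n^{(p-1)(\beta+\zeta)})$ points. On each cell, $f$ oscillates by $O(n^{-\eta/4})$.

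By (A.1), $\xi_v$ is $nu^2$-Lipschitz outside an event of probability $e^{-cu^4}$, which is smaller than any power of $n$. Passing to an $n^{-1-\zeta}$-net then changes a maximum by at most $u^2n^{-\zeta}$.

All cell levels below have the form $t=u+O(b/u)$. At such levels $L(t)=n^{o(1)}$ and $e^{-t^2/2}=n^{-p+o(1)}$. A polynomially small change of $t$ multiplies $L(t)$ by $1+O(n^{-c})$.

*Upper bound.* Let $t_i=u+(y-\max_{\Omega_i}f)/s$. The event $K_i=\{\max_{\Omega_i}\xi_v\le t_i\}$ is a closed convex set of noise vectors. Outside it, either an interior critical point or a boundary point has value above $t_i$. Hence
$$\mathbb P(K_i^c)\le(1+O(n^{-c}))\,w|\Omega_i|L(t_i)+n^{(p-1)(\beta+\zeta)-p+o(1)} .$$
The last terms sum to at most $n^{-\beta+(p-1)\zeta+o(1)}$. So each $\mathbb P(K_i^c)$ is $O(n^{-c})$, and their sum is at most $wI_f(y)+O(n^{-c})$. Lemma B.3 gives
$$\mathbb P(Z\le su+y)\ge e^{-wI_f(y)}-O(n^{-c}).\tag{B.5}$$

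*Lower bound within one cell, for $v=v_*$.* Remove from $\Omega_i$ the points within $1/n$ of its boundary, and call the rest $\Omega_i'$. The total measure removed is $O(n^{-\beta})$.

Count the points $g\in\Omega_i'$ with $\xi_v(g)>t$ that strictly maximize $\xi_v$ on the ball of radius $C_1n^{\beta-1}$ around them. There is at most one. In (B.3), a critical point of height $x$ has the maximizing property as soon as
$$x>T(z'):=\sup_{0<|k|\le C_1n^{\beta-1}}\frac{\langle kv,z'\rangle}{1-r(k)} .$$
The numerator and its gradient vanish at the identity. By Taylor's formula and Lemma B.1,
$$T(z')\le C\sup_{|k|\le C_1n^{\beta-1}}|\langle kv,z'\rangle|+C\max_{i,j}\sup_{|k|\le1/n}|\langle kB_iB_jv,z'\rangle| .$$
Dudley's bound shows that the right side has expectation at most $C\sqrt{\beta\log n}+C$, with $C$ independent of $\beta$. For small $\beta$, Borell's inequality gives $\mathbb P(T\ge u/2)\le n^{-c}$. Now (B.3), Lemma B.4 and Cauchy–Schwarz yield
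$$\mathbb P\big(\max_{\Omega_i'}\xi_v>t\big)\ge(1-O(n^{-c}))\,|\Omega_i'|L(t).\tag{B.6}$$

*Independence of the cells, for $v=v_*$.* Take a maximal $n^{-1-\zeta}$-separated set in each $\Omega_i'$, with level $t_i'=u+(y-\min_{\Omega_i}f)/s$. Consider the probability that no net point exceeds its level. By the normal comparison lemma [11, Theorem 4.2.1], making different cells independent changes it by at most
$$\frac1{2\pi}\sum\frac{|r|}{\sqrt{1-r^2}}\exp\Big(-\frac{t_i'^2+t_j'^2}{2(1+|r|)}\Big).$$
The sum is over pairs of net points in different cells, and $r$ is their correlation.

There are $O(n^{p(1+\beta+2\zeta)})$ such pairs at distance at most $n^{\beta-1}$. They have $|r|\le1-c$, so each contributes at most $n^{-2p/(2-c)+o(1)}$. All other pairs have $|r|\le n^{-c(\beta)}$, and together they contribute at most $n^{2p\zeta-c(\beta)+o(1)}$. Both totals are polynomially small for our choice of $\beta$ and $\zeta$. With (B.6), this gives
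$$\mathbb P(Z\le su+y)\le e^{-I_f(y)}+O(n^{-c}).\tag{B.7}$$

*Integration.* We have
$$\mathbb EZ=su-b+\int_{-b}^b\mathbb P(Z>su+y)\,dy+\mathbb E(Z-su-b)_+-\mathbb E(su-b-Z)_+ .$$
Counting critical points bounds the first tail by $2\int_b^\infty\ell(y-\log u)\,dy=O(u^{-\infty})$. With (B.5), this proves the inequality. For $v_*$, the second tail is $O(u^{-\infty})$ by (B.7) at $y=-b$ and the bound $Z\ge-\log u$. Integrating (B.7) proves the equality. ∎

Put $s_*=\mathbb E\max\xi_{v_*}$. The proposition gives
$$\Pi(s,1,0)=ss_*+O(u^{-\infty}),\qquad \max_{\|v\|=1}\mathbb E\max\xi_v=s_*+O(u^{-\infty}).\tag{B.8}$$
Taking $s=u$ and using $\ell(y)\to e^{-y}$, we get $s_*=u+\gamma_E/u+o(1/u)$, where $\gamma_E$ is Euler's constant.

### B.6. Expansions of the Poisson model

Write $F(f)=\log\int e^f\,dg$ and $\omega_*=\omega(2b)=1+o(1)$.

**Lemma B.6.** *Let $f,s,w$ be as in Proposition B.5.*

*(a) If $z=\log w+F(\omega_*f)\le0$, then $\Pi(s,w,f)\le\Pi(s,1,0)+z/2$.*

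*(b) Put $\nu=s-s_*$ and $\mathcal E=b^2/u^2+b|\nu|/u$. Then*
$$\Pi(s,1,f)=\Pi(s,1,0)+F(f)-\frac\theta2\|f\|_2^2+O\Big(\big(|\nu|/u+o(\theta)\big)\|f\|_\infty^2+\mathcal E\|f\|_\infty^3\Big).$$

*Proof.* (a) Log-concavity gives $\ell(y-f)\le\ell(y)e^{\omega(y)f}$. Since $\int f=0$, the function $\lambda\mapsto F(\lambda f)$ is nonnegative and nondecreasing for $\lambda\ge0$. Hence $wI_f\le e^z\ell$, with $z\in[-p,0]$. On this interval,
$$\partial_z\Pi(s,e^z,0)=\int_{-b}^be^z\ell\,e^{-e^z\ell}\,dy=1+o(1).$$

(b) Compare $q(\lambda)=\Pi(s,1,\lambda f)$ with $F(\lambda f)$ on $[0,1]$. Both have derivative zero at $0$. Integration by parts gives
$$q''(0)=\|f\|_2^2\int_{-b}^b\ell''e^{-\ell}dy=\|f\|_2^2\Big(\int_{-b}^b\omega\,\ell e^{-\ell}(-\ell')\,dy+O(u^{-\infty})\Big).$$
By (B.4) and the expansion of $s_*$,
$$\omega(y)=1+\frac{y-\gamma_E-p+1}{u^2}+O(|\nu|/u)+o(u^{-2}).$$
The measure $\ell e^{-\ell}(-\ell')\,dy$ has mass $1+O(u^{-\infty})$. Its mean tends to $-\int_0^\infty xe^{-x}\log x\,dx=\gamma_E-1$. Therefore
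$$q''(0)=\|f\|_2^2\big(1-\theta+O(|\nu|/u)+o(\theta)\big).$$

For the third derivative, write $I=I_{\lambda f}$ and let dots denote $\lambda$-derivatives. Then
$$q'''=\int_{-b}^be^{-I}\big(\dddot I-3\dot I\ddot I+\dot I^3\big)dy.$$
The same expression over $\mathbb R$, with $I$ replaced by $I^0=e^{F(\lambda f)-y}$, is the third derivative of $F(\lambda f)$.

By (B.4), $\ell^{(j)}(y)=(-1)^je^{-y}(1+O(\mathcal E))$ for $j\le3$ and $|y|\le2b$. So the $j$-th $\lambda$-derivatives of $I$ and $I^0$ differ by $O(\mathcal E\|f\|_\infty^jI^0)$. The integrals $\int(I^0)^je^{-I^0/2}dy$, $1\le j\le4$, are bounded, and their parts outside $[-b,b]$ are $O(u^{-\infty})$. The two third derivatives thus differ by $O(\mathcal E\|f\|_\infty^3)$. Taylor's formula concludes. ∎

## Appendix C. Proof of Theorem 1: exact erasure

We prove that $Y\in M_{\le m}$ is erased in two cases. The second is needed for Theorem 3.

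- **Case I:** $m=n^{1-\eta}$ and $\|Y\|^2\le(1-\eta)/(2\log n)$.
- **Case II:** $M_{\le m}$ is fixed and $\lambda_{\max}(C_Y)\le(1-\eta)/(2\log n)$.

Decompose $\mu=a+h$ with $a=P_m\mu$. It suffices to show that every mean has $a=0$. Indeed, this then also holds for the template $0$, and $\Phi_Y=\Phi_0$ on $M_{\le m}^\perp$.

### C.1. A priori bounds

This step uses only $Y\in M_{\le m}$, $m<n/2$ and $\|Y\|=o(1)$. Since $v_*\perp M_{\le m}$,
$$\max\Phi_Y\ge\Phi_Y(s_*v_*)=s_*^2/2 .$$
Maximizing along rays shows that every mean has norm $\max_{\|v\|=1}\mathbb E\max_g\langle gv,Y+\varepsilon\rangle$. By (B.8), this is $u+o(1)$.

We also have, by (B.8),
$$\Phi_Y(a+h)\le\|a\|\,\mathbb E\|Y+P_m\varepsilon\|-\tfrac12\|a\|^2+\tfrac12s_*^2+o(1).$$
When $M_{\le m}$ is fixed, all means therefore satisfy $\|a\|\le K_0$ for a constant $K_0\ge1$.

### C.2. The low frequencies are negligible

Let $\mu$ be any vector with $s=\|\mu\|\in[u-1,u+1]$. In Case II assume also $\|a\|\le K_0$. Put $v=\mu/s$ and $x=(1-m^2/n^2)\|a\|^2/s^2$.

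Then $\operatorname{tr}\Lambda(v)\le1-x$. By the arithmetic–geometric mean inequality, Proposition B.5 applies with $w=e^{-px/2}$. Note that $\log w=-(1+o(1))\theta\|a\|^2/2$.

The function $f(g)=\langle g\mu,Y\rangle=\langle ga,Y\rangle$ is admissible. In Case I, Hoeffding's lemma gives $F(\omega_*f)\le\omega_*^2\|a\|^2\|Y\|^2/2$. In Case II, $\|f\|_\infty=o(1)$, so $F(\omega_*f)\le(1+o(1))\langle a,C_Ya\rangle/2$. In both cases
$$\log w+F(\omega_*f)\le-\eta\theta\|a\|^2/3 .$$
Lemma B.6(a), (B.8) and $ss_*-s^2/2\le s_*^2/2$ now give
$$\Phi_Y(a+h)\le\tfrac12s_*^2-\tfrac{\eta\theta}6\|a\|^2+O(u^{-\infty}).\tag{C.1}$$
In particular, every mean has $\|a\|=O(u^{-\infty})$.

For a mean of the template $0$, the same argument applies with $w=\max(e^{-p},p^{p/2}\sqrt{\det\Lambda(v)})$ and gives $w=1-O(u^{-\infty})$. This is the volume statement that follows Theorem 1.

### C.3. From negligible to zero

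The error term in (C.1) leaves room for a very small $a\neq0$. We exclude this by showing that such an $a$ would remain almost as profitable after being magnified.

Suppose that $\mu=a+h$ is a mean with $a\ne0$. Put
$$\delta=u^{-7},\qquad a'=\delta a/\|a\|,\qquad\lambda=\|a\|/\delta\in(0,1].$$
Since $\|ka-a\|\le2\|a\|\rho(k)$, Lemma B.2 gives
$$\|kh-h\|\ge c\rho(k)\quad\text{for all }k\in G.\tag{C.2}$$

Now let $f(g)=\langle ga',Y+\varepsilon\rangle$ and $\xi=\xi_h$. These two fields are independent. The support function of the orbit of $h$ is differentiable almost everywhere. With (C.2), this shows that $\xi$ has an almost surely unique maximizer $\hat g$. It is Haar distributed, so $\mathbb Ef(\hat g)=0$.

For $x\ge0$, define the gain from registering again:
$$R_x=\max_k\Big[x\big(f(\hat gk)-f(\hat g)\big)-\big(\xi(\hat g)-\xi(\hat gk)\big)\Big]\ge0 .$$
Then $\Phi_Y(h+xa')=\Phi_Y(h)+\mathbb ER_x-x^2\delta^2/2$. Since $\mu$ is a mean,
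$$\mathbb ER_\lambda\ge\lambda^2\delta^2/2.\tag{C.3}$$
Also $\mathbb ER_\lambda\le2\lambda\mathbb E\|f\|_\infty=O(u^{-\infty})$, so $\Phi_Y(h)\ge s_*^2/2-O(u^{-\infty})$. Applying (C.1) to $h+a'$ gives
$$\mathbb ER_1\le\tfrac12\delta^2-\tfrac{\eta\theta}6\delta^2+O(u^{-\infty}).\tag{C.4}$$

We will prove, uniformly in $\lambda\in(0,1]$, that
$$\lambda^{-2}\,\mathbb ER_\lambda\le(1+Cu^{-3})\,\mathbb ER_1+o(\theta\delta^2).\tag{C.5}$$
Since $\theta=p/u^2$, the three inequalities (C.3)–(C.5) are incompatible, and this will finish the proof.

Let $R_x^{\rm near}$ and $R_x^{\rm far}$ be the positive parts of the maximum defining $R_x$, restricted to $|k|\le1/n$ and to $|k|\ge1/n$. Then $R_x\le R_x^{\rm near}+R_x^{\rm far}$. We condition on $f$.

*Near registrations.* For $|k|\le1/n$, (C.2) gives $f(\hat gk)-f(\hat g)\le\varkappa\|kh-h\|$, where $\varkappa=C\operatorname{Lip}(f)/n$.

Let $\xi'$ be an independent copy of $\xi$, and let $k$ attain $R_\lambda^{\rm near}$. The increment $\xi'(\hat gk)-\xi'(\hat g)$ is conditionally Gaussian with standard deviation $\|kh-h\|$. With conditional probability at least $c$, the gain for the perturbation $\lambda\varkappa\xi'$ is therefore at least $R_\lambda^{\rm near}$. That gain is nonnegative, and its expectation is $(\sqrt{1+\lambda^2\varkappa^2}-1)\,\mathbb E\max\xi$.

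We have $\mathbb E\max\xi=O(u^2)$, and $\mathbb E\operatorname{Lip}(f)^2\le C\delta^2m^2u^2$ by (A.1). Hence
$$\mathbb ER_\lambda^{\rm near}\le C\lambda^2\delta^2u^4m^2/n^2=\lambda^2\,o(\theta\delta^2).$$

*Far registrations.* Put $s=\|h\|$ and $v=h/s$. By (C.2), $\Lambda(v)$ is invertible. Apply (B.3) in $M_{\le m}^\perp$, keeping only the global maximum.

For $z=tv+z'$ we have
$$\langle h-kh,z\rangle=t\,\frac{\|h-kh\|^2}{2s}-\langle kh,z'\rangle .$$
The critical point is the global maximum when this is nonnegative for all $k$. That condition reads $t\ge t_0(z')$. Averaging over $k$ shows that $t_0\ge0$. Rays with $t_0=\infty$ contribute nothing.

Write $t=t_0+\tau$ and $\Gamma(k)=\langle h-kh,t_0v+z'\rangle\ge0$. For fixed $g$ and $z'$,
$$R_x^{\rm far}(\tau)=\max_{|k|\ge1/n}\Big[x\big(f(gk)-f(g)\big)-\Gamma(k)-\tau\frac{\|h-kh\|^2}{2s}\Big]_+ .$$
Since $\Gamma\ge\lambda\Gamma$, we have $R_\lambda^{\rm far}(\lambda\tau)\le\lambda R_1^{\rm far}(\tau)$. By (C.2), $R_1^{\rm far}(\tau)$ vanishes unless $\tau\le Cs\|f\|_\infty$.

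The weight along the ray is $W(\tau)=\det H(t_0+\tau,z')\,\varphi(t_0+\tau)$. The matrix $H$ is positive semidefinite there and increases with $\tau$. Hence $W(\lambda\tau)\le e^{\tau t}W(\tau)$. Changing variables,
$$\int_0^\infty R_\lambda^{\rm far}(\tau)W(\tau)\,d\tau\le\lambda^2\int_0^\infty R_1^{\rm far}(\tau)\,e^{C\|f\|_\infty st}\,W(\tau)\,d\tau .$$
As $st=\max\xi$, integrating over $g$, $z'$ and $f$ gives
$$\mathbb ER_\lambda^{\rm far}\le\lambda^2\,\mathbb E\big[R_1\,e^{C\|f\|_\infty\max\xi}\big].$$

By (A.1), both $\|f\|_\infty/\delta$ and $\max\xi/s$ have Gaussian tails beyond $Cu$. When both are at most $u^{3/2}$, the exponent is at most $C\delta u^4=Cu^{-3}$. The complementary event has probability at most $e^{-cu^3}$. The integrand has a bounded second moment, because $R_1\le2\|f\|_\infty$ and $\delta su^2\to0$. By Cauchy–Schwarz, the complementary event contributes $O(u^{-\infty})$.

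This proves (C.5). Hence $a=0$ in both cases, and Theorem 1 follows. ∎

## Appendix D. Proof of Theorem 2: soft thresholding

Here $\|Y\|^2=O(\theta)$. By Appendix C.1, every mean has the form $a+sv$, with $\|a\|\le K_0$, $v$ a unit vector of $M_{\le m}^\perp$, and $|s-u|\le1$.

Condition on $f(g)=\langle ga,Y+\varepsilon\rangle$, which is independent of $\xi_v$. Since $M_{\le m}$ is fixed, $\mathbb E\|f\|_\infty^j\le C_j\|a\|^j$, and $f$ is admissible with probability $1-O(u^{-\infty})$. The exceptional event contributes $O(u^{-\infty})$, because adding $f$ changes a maximum by at most $\|f\|_\infty$.

Put $\mathcal L(a)=\mathbb EF(f)-\|a\|^2/2$. This is the expected log-likelihood ratio of the template $a$ against $0$ under uniform poses. Note that
$$\mathbb E\|f\|_2^2=\|a\|^2+\operatorname{tr}(C_aC_Y).$$
With $\nu=s-s_*$, Proposition B.5 and Lemma B.6(b) give
$$\Phi_Y(a+sv)\le\frac{s_*^2-\nu^2}2+\mathcal L(a)-\frac\theta2\|a\|^2+O\Big(\frac{b|\nu|\|a\|^2}u+\frac{b^2\|a\|^3}{u^2}\Big)+o(\theta)\|a\|^2+O(u^{-\infty}).$$
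The term $-\nu^2/2$ absorbs the error linear in $\nu$, at a cost $O(b^2\|a\|^4/u^2)$. Thus
$$\Phi_Y(a+sv)\le\tfrac12s_*^2+\mathcal L(a)-\tfrac\theta2\|a\|^2+o(\theta^2+\|a\|^4),\tag{D.1}$$
with equality when $sv=s_*v_*$.

As $Y\to0$, $\mathcal L$ converges uniformly on $\|a\|\le K_0$ to its value for the template $0$. That limit is continuous, and it is negative for $a\ne0$ by strict Jensen's inequality. Since $\max\Phi_Y\ge s_*^2/2$, all means have $\|a\|=o(1)$.

We now expand the likelihood at low signal, in the manner of [7]:
$$F(f)=\tfrac12\|f\|_2^2+\tfrac16\!\int\! f^3+\tfrac1{24}\Big(\int\! f^4-3\|f\|_2^4\Big)+O(\|f\|_\infty^5).$$
Gaussian moments give
$$\mathbb E\!\int\! f^3=O(\|a\|^3\|Y\|^3),\qquad \mathbb E\!\int\! f^4=3\|a\|^4+O(\|a\|^4\|Y\|^2),$$
$$\mathbb E\|f\|_2^4=\|a\|^4+2\|C_a\|_{\rm HS}^2+O(\|a\|^4\|Y\|^2).$$
Let $\Sigma=C_Y-\theta I$ on $M_{\le m}$. Since $\operatorname{tr}C_a=\|a\|^2$, for $\|a\|=o(1)$ the right side of (D.1) becomes
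$$\tfrac12s_*^2+J(a)+o(\theta^2+\|a\|^4),\qquad J(a)=\tfrac14\big(\|\Sigma\|_{\rm HS}^2-\|C_a-\Sigma\|_{\rm HS}^2\big).$$
We have $J(a)\le C\theta\|a\|^2-c\|a\|^4$. All means therefore satisfy $\|a\|^2=O(\theta)$.

Let $a_*=\psi(C_Y)Y$, where $\psi(t)=\sqrt{(t-\theta)_+/t}$ and $\psi(0)=0$. Since $C_Y$ commutes with $G$, we have $C_{a_*}=\Sigma_+$. Comparing a mean with $a_*+s_*v_*$ gives $J(a)\ge J(a_*)-o(\theta^2)$.

Finally, $\Sigma_+$ is the projection of $\Sigma$ onto the convex cone of positive semidefinite operators. Hence
$$\|C_a-\Sigma_+\|_{\rm HS}^2\le\|C_a-\Sigma\|_{\rm HS}^2-\|\Sigma_+-\Sigma\|_{\rm HS}^2=o(\theta^2).$$
As $\theta\sim1/(2\log n)$, this is Theorem 2. ∎

## Appendix E. Proof of Theorem 3: the critical noise level

By scaling, noise $\sigma$ with template $Y$ is equivalent to noise $1$ with template $tY$, where $t=1/\sigma$.

For fixed $\mu$, the function $Y\mapsto\Phi_Y(\mu)$ is convex and invariant. Averaging over $G$ gives $\Phi_{tY}(\mu)\ge\Phi_0(\mu)$. So $V(t)=\max\Phi_{tY}$ is continuous, convex and nondecreasing on $[0,\infty)$. Whenever $V(t)=V(0)$, we have $\mathrm{Fr}_1(0)\subset\mathrm{Fr}_1(tY)$. Put
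$$t_c=\sup\{t:V(t)=V(0)\}.$$

If $t^2\lambda_{\max}(C_Y)=(1-\eta)/(2\log n)$, Case II of Appendix C gives $V(t)=V(0)$. If $t^2\lambda_{\max}(C_Y)=(1+\eta)/(2\log n)$, Theorem 2 shows that every mean has $P_m\mu\ne0$. The means of $0$ have $P_m\mu=0$, so $V(t)>V(0)$. Since $\eta$ is arbitrary,
$$t_c^2\lambda_{\max}(C_Y)\sim\frac1{2\log n}.$$

Let $t<t_c$ and $\mu\in\mathrm{Fr}_1(tY)$. By convexity,
$$V(0)=\Phi_{tY}(\mu)\le(1-t/t_c)\,\Phi_0(\mu)+(t/t_c)\,V(0).$$
So $\mu\in\mathrm{Fr}_1(0)$, and $tY$ is erased.

Let $t>t_c$ and $\mu\in\mathrm{Fr}_1(0)$. Then $P_m\mu=0$, so $\Phi_{tY}(\mu)=V(0)<V(t)$. The two sets of means are disjoint. Take $\sigma_c=1/t_c$. ∎

## Appendix F. Proof of Theorem 4: no correction

Part 1 holds because the two templates have the same nonempty set of means.

For part 2, the invariant part of $\hat Y_N$ converges to $\bar Y$. We may thus keep the reductions of Appendix A and take all poses to be the identity. Put $\mathcal F=\mathrm{Fr}_1(0)$ and $k_\mu(x)=\max_g\langle g\mu,x\rangle$. Let $\Phi_N$ be the empirical version of $\Phi_Y$, and let $\mathbb G_N=\sqrt N(\Phi_N-\Phi_Y)$.

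We have $\|\hat Y_N\|\le N^{-1}\sum\|X_i\|$ and $|k_\mu(x)-k_{\mu'}(x)|\le\|\mu-\mu'\|\|x\|$. A Lipschitz family indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant, is Donsker [18, Example 19.7]. Hence $\operatorname{dist}(\hat Y_N,\mathcal F)\to0$ in probability, and $\mathbb G_N$ is asymptotically equicontinuous on balls.

For $\mu\in\mathcal F$, we have $\Phi_N(\hat Y_N)\ge\Phi_N(\mu)$ and $\Phi_Y(\hat Y_N)\le\Phi_Y(\mu)$. So $\mathbb G_N(\hat Y_N)\ge\mathbb G_N(\mu)$. A nearest point of $\mathcal F$ to $\hat Y_N$ therefore maximizes $\mathbb G_N$ over $\mathcal F$ up to $o_{\mathbb P}(1)$.

On $\mathcal F$ we have $k_\mu(Y+\varepsilon)=k_\mu(\varepsilon)$. The restriction of $\mathbb G_N$ to the compact space $\mathcal F/G$ thus converges to a continuous Gaussian process whose law does not involve $Y$.

An increment of this process has zero variance only if $k_\mu-k_{\mu'}$ is constant, hence zero. The two orbits then have the same convex hull, and so they coincide. A continuous Gaussian process on a compact metric space with nondegenerate increments has an almost surely unique maximizer [10, Lemma 2.6]. By the argmax theorem [18, §5.9], $[\hat Y_N]$ converges in distribution to this maximizer. The same limit is obtained for $Y'$. ∎
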